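# Exact Representation of Networks with a Single Embedding: A Proof of the Dot Product Dimension Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest factorization model for an undirected graph gives each node one vector and links two nodes when their dot product exceeds a fixed positive threshold. Its difficulty with heterophily has motivated models with two vectors per node, for which Chanpuriya et al. (2021) proved exact representation guarantees in terms of arboricity. We determine how many dimensions the single-vector model needs. Our main theorem is that every graph on $n$ nodes has an exact representation in dimension $\lfloor n/2\rfloor$. This proves a 1998 conjecture of Fiduccia, Scheinerman, Trenk and Zito, and it is sharp for every $n$. We also treat sparse networks. Graphs of arboricity $\alpha$ can be represented in dimension $O(\alpha^2\log n)$, and for fixed $\alpha\ge17$ and large $n$ some of them require dimension $\Omega(\alpha^2\log n/\log\alpha)$.

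## 1 Introduction

Node embeddings are a standard way to store, cluster and predict the links of a network. A basic test of an embedding model is whether it can reproduce a given network without error, and how long the vectors must be for it to do so.

**Expressiveness of single embeddings.** Seshadhri et al. (2020) showed that low-dimensional dot product models miss structure that is common in real networks. Chanpuriya et al. (2020) then showed that logistic PCA (LPCA), which has two vectors per node, represents graphs of bounded degree exactly in bounded dimension. Chanpuriya et al. (2021) extended this to dimension $O(\alpha^2)$ for graphs of arboricity $\alpha$, and to a symmetric model with attracting and repelling communities. They credit these guarantees to a nonlinear link function and to the second vector, which lets the model express heterophily, that is, links between dissimilar nodes.

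To measure what the second vector contributes, one should keep the link function and remove the second vector. The dimension then required is a classical parameter, the *dot product dimension* $\rho(G)$. Fiduccia, Scheinerman, Trenk and Zito (1998) conjectured that $\rho(G)\le n/2$ for every graph on $n$ nodes. To our knowledge, this has been established only for special classes of graphs, and the earlier bounds for all graphs have the form $(1-o(1))n$.

**Heterophily: Motivating example.** Split $n$ nodes into two nearly equal groups, and link two nodes exactly when they lie in different groups. A single repelling feature describes this network. Its dot product dimension is nevertheless $\lfloor n/2\rfloor$. The conjecture says that no network is harder than this one.

**Summary of main contributions.**

- We prove that $\rho(G)\le\lfloor n/2\rfloor$ for every graph $G$ on $n$ nodes (Theorem 4.7).
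- The proof rests on two constructions. One adds four nodes that form at most two disjoint cliques at a cost of two dimensions. The other uses a matching to embed graphs that contain a large induced complete bipartite subgraph.
- We determine the worst-case dimension at arboricity $\alpha$ up to a factor $O(\log\alpha)$ (Theorems 4.8 and 4.9). In particular, no guarantee independent of $n$ holds for a single embedding.

## 2 The Dot Product Graph Model

Graphs are finite and simple. For distinct nodes $u,v$, put $a_{uv}=1$ if they are adjacent and $a_{uv}=-1$ otherwise. A *representation* of $G$ in $\mathbb R^d$ is a family of vectors $x_v\in\mathbb R^d$ such that

$$\operatorname{sign}(x_u\cdot x_v-1)=a_{uv}\qquad\text{for all }u\ne v. \tag{1}$$

The least such $d$ is $\rho(G)$. We allow $d=0$, which represents edgeless graphs. The usual definition permits $x_u\cdot x_v=1$ on edges, and enlarging the vectors slightly shows that it gives the same parameter. If $\sigma$ is the logistic function and (1) holds, the link probabilities $\sigma(s(x_u\cdot x_v-1))$ tend to the true adjacencies as $s\to\infty$.

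Condition (1) survives padding with zeros and small perturbations. So for every $d\ge\rho(G)$ there is a *generic* representation in $\mathbb R^d$, meaning one in which any $d$ or fewer of the vectors are linearly independent.

**Alternate expression.** Give $\mathbb R^d\times\mathbb R$ the Lorentz form $\langle(x,t),(y,t')\rangle=x\cdot y-tt'$.

**Lemma 2.1.** *Suppose vectors $X_v$ and $O$ in $\mathbb R^d\times\mathbb R$ satisfy $\operatorname{sign}\langle X_u,X_v\rangle=a_{uv}$ for $u\ne v$, $\langle O,O\rangle<0$, and $\langle O,X_v\rangle<0$ for all $v$. Then $\rho(G)\le d$.*

*Proof.* Scale $O$ so that $\langle O,O\rangle=-1$. By Sylvester's law of inertia, the form is a Euclidean inner product on the $d$-dimensional space $O^\perp$. Write $X_v=\lambda_v(O+x_v)$, where $\lambda_v=-\langle O,X_v\rangle>0$ and $x_v\in O^\perp$. Then $\langle X_u,X_v\rangle=\lambda_u\lambda_v(\langle x_u,x_v\rangle-1)$. ∎

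**Homophilous and heterophilous sets.** Call a set $S$ of nodes

- *homophilous* if there are signs $s_v\in\{\pm1\}$ with $a_{uv}=s_us_v$ for all distinct $u,v\in S$;
- *heterophilous* if there are signs with $a_{uv}=-s_us_v$ for all distinct $u,v\in S$.

A homophilous set induces a disjoint union of at most two cliques. A heterophilous set induces a complete bipartite graph, one side of which may be empty. Both properties are preserved by *switching*, which replaces every $a_{uv}$ by $\varepsilon_u\varepsilon_va_{uv}$ for some signs $\varepsilon_v$.

## 3 Related Work

**Dot product graphs.** Threshold representations by dot products go back to Reiterman, Rödl and Šiňajová (1989) and Fiduccia et al. (1998). The latter paper determines the dimension of complete bipartite graphs and poses the conjecture. Li and Chang (2014) verified it for several classes, including chordal graphs. Kang et al. (2011) showed that four dimensions suffice for planar graphs, and Kang and Müller (2012) showed that recognition is NP-hard in each fixed dimension $d\ge2$. Lemma 2.1 is a form of the known correspondence between these representations and spherical caps; see Kotlov, Lovász and Vempala (1997).

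**Two embeddings and sign rank.** The exact LPCA dimension is the sign rank of the signed adjacency matrix (see Alon, Moran and Yehudayoff, 2016). Alon, Frankl and Rödl (1985) bounded it by $(1/2+o(1))n$. Their factorization has unrelated left and right factors, so it does not bound $\rho$. Peysakhovich and Bottou (2021) model heterophily with attracting and repelling vectors. In their terms, (1) has one repelling coordinate, which is the same for all nodes. Related dimension bounds for relations, retrieval and hierarchies appear in Bhattacharjee and Dasgupta (2020), Bangachev et al. (2026) and Gokhale et al. (2026).

**Tools.** Switching comes from the theory of two-graphs (Seidel, 1976). The structure behind Lemma 4.6 is known (Frankl and Füredi, 1984; Chung et al., 1990), and we include the short proof. Theorem 4.8 follows Frankl and Maehara (1988) in building a representation with a margin and then projecting it at random. They obtained a bound of this kind for Euclidean embeddings in terms of maximum degree.

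## 4 Theoretical Results

We begin with the known lower bound, since its proof is needed again for sparse graphs.

**Lemma 4.1.** *In a representation in $\mathbb R^d$, the vectors of any independent set of more than $d$ nodes have a convex combination of norm less than $1$.*

*Proof.* The vectors are linearly dependent. Separating a dependency by sign and rescaling gives
$$q=\sum_{u\in S}\lambda_ux_u=\sum_{v\in T}\mu_vx_v,$$
where $S$ and $T$ are disjoint, the coefficients are positive, and $\sum\lambda_u=1\ge\sum\mu_v$. If $T$ is empty then $q=0$. Otherwise $\|q\|^2=\sum_{u,v}\lambda_u\mu_v\,x_u\cdot x_v<1$. ∎

**Theorem 4.2 (Fiduccia et al., 1998).** $\rho(K_{m,m'})\ge\min(m,m')$.

*Proof.* In any smaller dimension, each side has a convex combination of norm less than $1$. The dot product of these two points exceeds $1$, contradicting Cauchy–Schwarz. ∎

We now show that no graph on the same number of nodes needs more dimensions than the balanced complete bipartite graph.

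**Adding a homophilous set.** A homophilous set can be added with one new dimension if the existing vectors order its nodes correctly.

**Lemma 4.3.** *Let $R$ be homophilous with signs $s_r$, and put $p_r(w)=s_ra_{rw}$ for $r\in R$ and $w\notin R$. Let $x$ represent $G-R$ in $\mathbb R^d$. Suppose there are vectors $c_r\in\mathbb R^d$ such that*
$$c_r\cdot x_w>c_{r'}\cdot x_w\quad\text{whenever }p_r(w)=1\text{ and }p_{r'}(w)=-1. \tag{2}$$
*Then $\rho(G)\le d+1$. In particular, $\rho(G)\le\rho(G-r)+1$ for every node $r$.*

*Proof.* By (2), each $w\notin R$ has a number $b_w$ such that $c_r\cdot x_w+b_w$ has sign $p_r(w)$ for every $r\in R$. Assign
$$w\mapsto(x_w,\ b_w/T),\qquad r\mapsto s_rT\,(c_r,\ T),$$
and let $T\to\infty$. Dot products outside $R$ tend to their old values. The product of $r$ and $w$ is $s_rT(c_r\cdot x_w+b_w)$, which diverges with sign $a_{rw}$. The product of distinct $r,r'\in R$ is $s_rs_{r'}T^2(c_r\cdot c_{r'}+T^2)$, which diverges with sign $a_{rr'}$. So (1) holds for large $T$. When $|R|=1$, condition (2) is vacuous. ∎

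In a generic representation in $\mathbb R^d$, a linear function can be prescribed freely on any $d$ nodes. The next lemma gives each node one more free coordinate. This reduces (2) to prescribing two linear functions, each on at most half of the nodes.

**Lemma 4.4 (Four Nodes for Two Dimensions).** *Let $R$ be a homophilous set of four nodes. If $G-R$ has at most $2d+1$ nodes and $\rho(G-R)\le d$, then $\rho(G)\le d+2$.*

*Proof.* Label the nodes of $R$ by $1,2,3,4$. For $w\notin R$, the signs $p_1(w),\dots,p_4(w)$ split $R$ into two parts, one possibly empty. Call this unordered split the *type* of $w$. Let $W_i$ be the set of nodes whose type separates $i$ from the other three. Let $W_{12},W_{13},W_{14}$ be the sets of nodes of types $12|34$, $13|24$, $14|23$.

Choose the labels so that $W_{13}$ is a largest of these last three sets. Exchanging $1\leftrightarrow3$ and $2\leftrightarrow4$ simultaneously preserves each of the three sets, so we may also assume $|W_1|+|W_2|\le|W_3|+|W_4|$. Define
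$$A=W_1\cup W_2\cup W_{12},\qquad B=W_1\cup W_2\cup W_{14}.$$
Each of $A,B$ is disjoint from $W_3\cup W_4\cup W_{13}$ and is no larger than that set. Hence $|A|,|B|\le d$.

Take a generic representation $x$ of $G-R$ in $\mathbb R^d$, and make the following choices in order.

1. Choose a linear function $f$ with $f(x_w)=p_3(w)$ for all $w\in A$.
2. Put $t_w=0$ for $w\in A$, and $t_w=p_3(w)\,(1+|f(x_w)|)$ for $w\in W_{14}$.
3. Choose a linear function $g$ with $g(x_w)=p_1(w)-t_w$ for all $w\in B$.
4. Choose $\eta\in(0,1)$ with $\eta\,|g(x_w)|<1$ for all $w\notin R$.

The remaining $t_w$ are chosen below. Consider four linear functions on $\mathbb R^d\times\mathbb R$:
$$\ell_1(x,t)=\eta\,(g(x)+t),\quad \ell_2=-\ell_1,\quad \ell_3(x,t)=f(x)+t,\quad \ell_4(x,t)=f(x)-t.$$
We claim that, at $(x_w,t_w)$, every $\ell_i$ with $p_i(w)=1$ exceeds every $\ell_j$ with $p_j(w)=-1$. Write $p_i$ for $p_i(w)$.

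- If $w\in W_1\cup W_2$, then $p_2=-p_1$ and $p_4=p_3$. The four values are $\eta p_1,\eta p_2,p_3,p_4$, so each $\ell_i$ has sign $p_i$.
- If $w\in W_{14}$, then $p_2=-p_1$ and $p_4=-p_3$. The first two values are again $\eta p_1,\eta p_2$. By Step 2, $\ell_3$ has sign $p_3$ and $\ell_4$ has sign $p_4$.
- If $w\in W_{12}$, then $\ell_3=\ell_4=p_3$ and $|\ell_1|=|\ell_2|<1$. This is the required order.
- If $w\in W_3\cup W_4\cup W_{13}$, then $t_w$ is still free. For large positive $t_w$ we have $\ell_3>\ell_1>\ell_2>\ell_4$, and for large negative $t_w$ the order is reversed. Each of the three types cuts this order into an initial and a final segment, so one of the two choices works.
- If all four $p_i$ are equal, there is nothing to check, and we put $t_w=0$.

For small $\delta>0$, the vectors $(x_w,\delta t_w)$ represent $G-R$ in $\mathbb R^{d+1}$. Each $\ell_i(x_w,t_w)$ is a linear function of these vectors, so the claim gives (2). Lemma 4.3 finishes the proof. ∎

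**Using a heterophilous set.** Under the Lorentz form, a heterophilous set is represented by placing its two sides at $(0,1)$ and $(0,-1)$. Lemma 2.1 does not apply to this placement, because no $O$ has negative product with both points. We fix this by moving each node of one side far out in its own direction. A matching lets these directions lie in dimensions that other nodes already use.

**Lemma 4.5 (Matching Bound).** *Let $K_1,K_2$ be the sides of a heterophilous set, and let $Z$ be the set of all other nodes. If $G-K_2$ has a matching with $\mu$ edges, then*
$$\rho(G)\le\max\{|Z|,\ |Z|+|K_1|-\mu\}.$$

*Proof.* Discard matching edges until $\mu\le|K_1|$, and put $d=|Z|+|K_1|-\mu$. If $d=0$ then $G$ is edgeless, so assume $d\ge1$.

Since $K_1$ is independent, each matching edge either joins $K_1$ to $Z$ or lies inside $Z$. Attach to each edge inside $Z$ its own unmatched node of $K_1$. There are enough such nodes because $\mu\le|K_1|$. This partitions $Z\cup K_1$ into single nodes, pairs and triples. We give each part its own block of coordinates and define vectors $y_v$ supported on that block.

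- A single node $v$ has one coordinate, and $y_v=1$.
- A matched pair $u\in K_1$, $z\in Z$ has one coordinate, and $y_u=y_z=1$.
- An edge $zz'$ with attached node $u\in K_1$ has two coordinates, and
$$y_u=(1,0),\qquad y_z=(a_{uz}/3,\ 1),\qquad y_{z'}=(2a_{uz'}/3,\ 1).$$

There are $d$ coordinates in all. The following facts can be checked block by block.

1. The vectors $y_z$ for $z\in Z$ are linearly independent.
2. The vectors $y_u$ for $u\in K_1$ are pairwise orthogonal.
3. For all distinct $v,w\in Z\cup K_1$, we have $a_{vw}\,y_v\cdot y_w\ge0$.
4. If $h$ is the all-ones vector scaled to norm $1/2$, then $h\cdot y_v>0$ for all $v$.

In $\mathbb R^d\times\mathbb R$, put $O=(-h,1)$ and
$$X_z=(y_z,0)\ \ (z\in Z),\qquad X_u=(Ty_u,-1)\ \ (u\in K_1),\qquad X_v=(0,1)\ \ (v\in K_2).$$
Then $\langle O,O\rangle=-3/4$. The products of $O$ with the three kinds of vectors are $-h\cdot y_z$, $\ 1-T\,h\cdot y_u$ and $-1$. Fix $T$ large enough that all of these are negative.

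By Fact 2, $\langle X_u,X_v\rangle=a_{uv}$ for all distinct $u,v\in K_1\cup K_2$. By Fact 3, a pair that involves a node of $Z$ has a product that is zero or of the correct sign. It remains to remove the zeros.

By Fact 1, there are vectors $y_z^*\in\mathbb R^d$ with $y_z^*\cdot y_z=1$ and $y_z^*\cdot y_{z'}=0$ for $z'\in Z\setminus\{z\}$. To the $\mathbb R^d$ component of $X_v$, add
$$\delta^2\sum_{z\in Z\setminus\{v\}}a_{vz}\,y_z^*\quad\text{if }v\in Z,\qquad\qquad \delta\sum_{z\in Z}a_{vz}\,y_z^*\quad\text{if }v\in K_1\cup K_2.$$
The product of distinct $z,z'\in Z$ changes by $2\delta^2a_{zz'}+O(\delta^4)$. The product of $v\in K_1\cup K_2$ and $z\in Z$ changes by $\delta a_{vz}+O(\delta^2)$. For small $\delta>0$ all these products have the correct sign, and the earlier strict inequalities still hold. Lemma 2.1 gives $\rho(G)\le d$. ∎

**The bound for all graphs.** The following dichotomy shows that one of the two constructions is always available.

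**Lemma 4.6.** *Every graph on $n\ge1$ nodes has a homophilous set of four nodes or a heterophilous set of at least $n/2$ nodes.*

*Proof.* Suppose there is no homophilous set of four nodes. By switching, we may assume that some node $o$ is isolated. The graph then has no triangle, since a triangle together with $o$ is homophilous. It also has no induced pair of disjoint edges, that is, no induced $2K_2$.

If the graph is bipartite, its larger side is the required set. Otherwise take a shortest odd cycle. It is induced, and an induced cycle of length at least seven contains an induced $2K_2$. So it is a five-cycle $v_1,\dots,v_5$, with indices taken modulo $5$.

No node is adjacent to two consecutive nodes of this cycle. No node $w$ has exactly one neighbor $v_i$ on it, since $wv_i$ and $v_{i+2}v_{i+3}$ would induce $2K_2$. The nodes therefore fall into six classes: the set $U$ of those with no neighbor on the cycle, and the sets $V_i$ of those whose neighbors on the cycle are exactly $v_{i-1}$ and $v_{i+1}$. The classes determine all adjacencies.

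- Two nodes of $V_i\cup V_{i+2}$ share the neighbor $v_{i+1}$, so they are nonadjacent.
- Nodes $w\in V_i$ and $w'\in V_{i+1}$ are adjacent. Otherwise $wv_{i-1}$ and $w'v_{i+2}$ would induce $2K_2$.
- There is no edge from $U$ to $U\cup V_i$, since it would induce $2K_2$ with $v_{i+2}v_{i+3}$.

Hence the five sets $U\cup V_i\cup V_{i+2}$ and the five sets $V_{i-1}\cup V_i\cup V_{i+1}$ are heterophilous. Every node lies in exactly five of these ten sets, so one of them has at least $n/2$ nodes. ∎

We use the Tutte–Berge formula (Berge, 1958). It states that a maximum matching of a graph $H$ leaves exactly $\max_{S\subseteq V(H)}\big(\operatorname{odd}(H-S)-|S|\big)$ nodes uncovered, where $\operatorname{odd}$ counts the components of odd order.

**Theorem 4.7 (The Dot Product Dimension Conjecture).** *Every graph $G$ on $n\ge1$ nodes satisfies $\rho(G)\le\lfloor n/2\rfloor$. Equality holds for $K_{\lfloor n/2\rfloor,\lceil n/2\rceil}$.*

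*Proof.* The equality follows from the upper bound and Theorem 4.2. We prove the upper bound by induction on $n$. The case $n=1$ is trivial. If $n$ is even, delete one node and apply Lemma 4.3. So let $n=2k+1$ with $k\ge1$.

If $G$ has a homophilous set $R$ of four nodes, then $G-R$ has $2(k-2)+1$ nodes. By induction $\rho(G-R)\le k-2$, and Lemma 4.4 gives $\rho(G)\le k$.

Otherwise, Lemma 4.6 gives a heterophilous set of at least $k+1$ nodes. Name its sides $K_1,K_2$ so that $K_2\ne\emptyset$, and let $Z$ be the set of other nodes. Then $|Z|\le k$. Let $\mu$ be the size of a maximum matching of $G-K_2$.

Suppose first that $\mu\ge k+1-|K_2|$. Then
$$|Z|+|K_1|-\mu=2k+1-|K_2|-\mu\le k,$$
and Lemma 4.5 gives $\rho(G)\le k$.

Suppose instead that $\mu\le k-|K_2|$. A maximum matching of $G-K_2$ then leaves $2k+1-|K_2|-2\mu\ge|K_2|+1$ nodes uncovered. By Tutte–Berge, there is a set $Y=K_2\cup S$ such that $G-Y$ has at least $|Y|+1$ odd components. Since $Y$ is nonempty, the induction hypothesis applies to every component $D$ of $G-Y$. Represent these components in mutually orthogonal subspaces, and add the nodes of $Y$ one at a time using Lemma 4.3. This gives
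$$\rho(G)\le|Y|+\sum_D\Big\lfloor\frac{|D|}{2}\Big\rfloor\le|Y|+\frac{(2k+1-|Y|)-(|Y|+1)}{2}=k.\qquad∎$$

**Arboricity bounds for a single embedding.** The arboricity of a graph is the least number of forests that cover its edges.

**Theorem 4.8 (Upper Bound for Sparse Graphs).** *If $G$ has $n\ge2$ nodes and arboricity $\alpha\ge1$, then $\rho(G)=O(\alpha^2\log n)$.*

*Proof.* Every subgraph has average degree below $2\alpha$. So we can order the nodes in such a way that each $v$ has a set $N^-(v)$ of at most $2\alpha$ earlier neighbors. Put $\tau=1/(20\alpha)$, let $(e_v)$ be the standard basis of $\mathbb R^n$, and define recursively
$$x_v=e_v+\tau\sum_{u\in N^-(v)}x_u.$$

We claim that $1\le\|x_v\|^2\le3/2$, and that $0\le x_v\cdot x_w\le2\tau$ for $v\ne w$. Assume this for the nodes before $v$. If $w$ is one of them, then
$$x_v\cdot x_w=\tau\sum_{u\in N^-(v)}x_u\cdot x_w.$$
The terms with $u\ne w$ contribute between $0$ and $4\alpha\tau^2=\tau/5$ in total. The term $u=w$ is present exactly when $vw$ is an edge, and it contributes between $\tau$ and $3\tau/2$. It follows that $\|x_v\|^2=1+\tau\sum_{u\in N^-(v)}x_u\cdot x_v$ lies in $[1,1+\tau/5]$, which proves the claim.

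The same computation shows that dot products are at least $\tau$ on edges and at most $\tau/5$ on non-edges. Apply the lemma of Johnson and Lindenstrauss (1984) to these vectors and the origin. It preserves all dot products to within $\tau/5$ in dimension $O(\tau^{-2}\log n)$. Dividing the projected vectors by $\sqrt{3\tau/5}$ gives (1). ∎

For the lower bound we use the following consequence of the spherical code bound of Kabatiansky and Levenshtein (1978). There is an absolute constant $C$ such that, for $0<\varepsilon\le1/2$ and $d\ge d_0(\varepsilon)$, any $N$ unit vectors in $\mathbb R^d$ with pairwise dot products at most $\varepsilon$ satisfy
$$\log N\le C\,d\,\varepsilon^2\log(1/\varepsilon). \tag{3}$$

**Theorem 4.9 (Lower Bound for Sparse Graphs).** *There is an absolute constant $c>0$ with the following property. For every $\alpha\ge17$ and every $n\ge n_0(\alpha)$, some bipartite graph $G$ with $n$ nodes and arboricity at most $\alpha$ has $\rho(G)\ge c\,\alpha^2\log n/\log\alpha$.*

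*Proof.* Choose a prime $p\in[n^{1/3}/2,\ n^{1/3}]$. For large $n$ we have $p>\alpha$. Start with the elements of $\mathbb F_p$ as nodes. For each $(s,t)\in\mathbb F_p\times\mathbb F_p^*$, add $p$ new nodes whose neighborhood is
$$B_{s,t}=\{s+jt:0\le j<\alpha\}.$$
This uses at most $p^3$ nodes, and we pad with isolated nodes to reach $n$. Giving the $\alpha$ edges at each new node distinct colors splits the graph into $\alpha$ star forests.

Let $x$ be a representation in $\mathbb R^d$. We may assume $d<p$, since otherwise the bound holds for large $n$. For each $B=B_{s,t}$, Lemma 4.1 applied to its $p$ new nodes gives a vector $q$ with $\|q\|<1$ and $q\cdot x_i>1$ for all $i\in B$. So every convex combination of $\{x_i:i\in B\}$ has norm greater than $1$. In particular, for $i,j\in\mathbb F_p$ we may define
$$\gamma_i=(\|x_i\|^2-1)^{-1/2},\qquad M_{ij}=\gamma_i\gamma_j\,(x_i\cdot x_j-1).$$
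The matrix $M$ has unit diagonal and negative off-diagonal entries. For each $B$,
$$\alpha-\sum_{\substack{i,j\in B\\ i\ne j}}|M_{ij}|=\Big\|\sum_{i\in B}\gamma_ix_i\Big\|^2-\Big(\sum_{i\in B}\gamma_i\Big)^2>0.$$
Any two distinct elements lie together in $B_{s,t}$ for exactly $\alpha(\alpha-1)$ choices of $(s,t)$. Summing over $(s,t)$ gives $\sum_{i\ne j}|M_{ij}|<p^2/(\alpha-1)$.

Put $L=2p/(\alpha-1)$. At least $p/2$ rows of $M$ have off-diagonal absolute sum at most $L$. Let $M'$ be the principal submatrix on these rows. By Gershgorin's theorem, its eigenvalues are at least $-L$. Moreover, $M'$ is a Gram matrix of rank at most $d$ minus a Gram matrix of rank one. So it has at most $d$ positive eigenvalues and at most one negative eigenvalue, and its spectral decomposition gives
$$M'_{ij}=y_i\cdot y_j-h_ih_j,\qquad y_i\in\mathbb R^d,\quad h_i\in\mathbb R,\quad \sum_ih_i^2\le L.$$

Put $\varepsilon=8/(\alpha-1)\le1/2$. At most $p/4$ indices have $h_i^2>\varepsilon$, so at least $p/4$ have $h_i^2\le\varepsilon$. For the latter indices, $\|y_i\|\ge1$, and $y_i\cdot y_j<h_ih_j\le\varepsilon$ whenever $i\ne j$. Normalizing gives at least $p/4$ unit vectors in $\mathbb R^d$ with pairwise dot products at most $\varepsilon$. Such a family has bounded size in each fixed dimension, so $d\ge d_0(\varepsilon)$ once $n$ is large. Now (3) gives the result. ∎

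The graphs of Theorem 4.9 have exact LPCA factorizations of dimension $O(\alpha^2)$ by Chanpuriya et al. (2021). So at fixed arboricity, the ratio between the dimensions of the two models is unbounded, even though both use the logistic link.

## 5 Conclusion

One vector per node and one global threshold represent every network on $n$ nodes exactly in $\lfloor n/2\rfloor$ dimensions, and the balanced complete bipartite network is a worst case. For sparse networks, the worst-case dimension is $\alpha^2\log n$ up to a factor $O(\log\alpha)$. This remaining factor is the same one that separates the known upper and lower bounds for spherical codes with nearly right angles. It also remains open to describe all graphs attaining equality in Theorem 4.7, and to determine the numerical precision needed in dimension $\lfloor n/2\rfloor$.
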